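# A SHORT PROOF OF SUPPORT PRESERVATION UNDER RANDOM GAUSSIAN ROTATION VIA CONDITIONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparse recovery with nearly parallel sensing columns can be preconditioned by the diagonal-dominant Gaussian random rotator (DogRot), the sum of the identity and a Gaussian skew-symmetric matrix. Its central guarantee is that, under a separation condition, the inverse keeps the largest coordinates of a sparse signal on the original support. The existing proof controls the size and the direction of the leakage separately, using orthogonal invariance, an inverse quadratic-form inequality, a chi-square tail bound, and concentration on the sphere. We give a proof that needs none of these. One elimination step shows that the rescaled leakage is a contraction applied to an independent Gaussian vector, and the scalar Gaussian tail bound finishes the argument. The theorem follows with its original constants and parameter range. A small refinement lowers the failure probability from $\delta$ to $\delta^2/64$ under the same hypothesis.

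## 1 INTRODUCTION

Compressed sensing asks for a sparse vector $x\in\mathbb R^n$ from $p<n$ noisy measurements $y=Ax+\xi$ (Donoho, 2006). When the columns of $A$ are almost proportional, even the support of $x$ is hard to locate. Anonymous (2026) addresses this by mixing the columns with a random matrix $Q$, called DogRot, so that

$$y=(AQ)z+\xi,\qquad z=Q^{-1}x. \tag{1}$$

The method estimates $z$, keeps the positions of its largest entries, and fits the corresponding columns of $A$ to the data.

This procedure relies on the largest entries of the dense vector $z$ lying on the support of $x$. That property is Theorem 3.7 of Anonymous (2026), which its authors present as the essence of the method and which we take as their main theorem. Their separate bound on the coherence of $AQ$ is neither used nor reproved here.

Our contribution is a shorter and more elementary proof of this theorem. It rests on the formula

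$$Q^{-1}x=\frac{x-\|x\|_2\,w}{1+\|w\|_2^2},\qquad w=(I+T)^{-1}g, \tag{2}$$

where $T$ is skew-symmetric and $g$ is a Gaussian vector independent of $T$. The denominator does not affect the ranking, so it never has to be estimated. Given $T$, each coordinate of $w$ is a centered Gaussian whose variance is at most that of one off-diagonal entry of $Q$. The complete proof occupies Sections 3.1 and 3.2. The appendices concern only two refinements.

## 2 BACKGROUND: SUPPORT SCREENING AFTER RANDOM MIXING

We state the theorem to be proved and then describe the arguments closest to ours.

### 2.1 The Mixer and Its Support Guarantee

**Definition 2.1 (DogRot; Anonymous, 2026).** For $\epsilon>0$, let $S\in\mathbb R^{n\times n}$ satisfy $S^T=-S$ and have independent $\mathcal N(0,\epsilon)$ entries below the diagonal. The DogRot matrix is $Q=I+S$.

Throughout, $x$ is a fixed vector with support $\mathcal S$ of size $s$, where $1\le s<n$, and $x_{\min}=\min_{i\in\mathcal S}|x_i|$. We write $\mathrm{Top}_s(|z|)=\mathcal S$ when $\min_{i\in\mathcal S}|z_i|>\max_{j\notin\mathcal S}|z_j|$, so ties count as failures.

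**Theorem 2.2 (Dominant-support preservation; Anonymous, 2026, Theorem 3.7).** *Let $n\ge3$ and $0<\delta<1$, and set*

$$\Gamma_\delta=\epsilon\Big[(n-1)+2\sqrt{(n-1)\log(2/\delta)}+2\log(2/\delta)\Big],\qquad r_\delta=\sqrt{\frac{2\log(4n/\delta)}{n-2}}.$$

*Whenever $x_{\min}>2\|x\|_2\sqrt{\Gamma_\delta}\,r_\delta$, we have $\Pr\{\mathrm{Top}_s(|Q^{-1}x|)=\mathcal S\}\ge1-\delta$.*

### 2.2 Prior Work

The only earlier proof of Theorem 2.2 known to us is Appendix C of Anonymous (2026). It derives the representation $Q^{-1}x=ax+\|x\|_2\sqrt{a(1-a)}\,u$ from a resolvent identity, and uses orthogonal invariance to show that $u$ is conditionally uniform on a sphere. It then bounds $a$ and $u$ on two separate events. We keep its split into components parallel and perpendicular to $x$, and its final comparison of active and inactive coordinates. In our notation, $a=(1+\|w\|_2^2)^{-1}$ and $u=-w/\|w\|_2$. The saving comes from identifying $w$ itself, which is easier to handle than its length and direction. Feng (2026) applies DogRot to magnetic resonance imaging and quotes support preservation without proving it.

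Coordinatewise control of random linear systems also arises in ecology. Bizeul & Najim (2021) and Clenet et al. (2022) find sharp thresholds for positivity of the solution in Gaussian models with independent and pairwise correlated entries. They use a series expansion and Gaussian concentration, in an asymptotic regime where the norm of the random part tends to zero. Theorem 2.2 is finite-dimensional and does not require $\|S\|_2$ to be small.

The two devices we use are standard. Eliminating one row and column and conditioning on the remaining block is the Schur complement method. A close instance, with a skew Gaussian row and column, appears in Rudelson & Vershynin (2014, Section 3.1 and Lemma 3.2), where the goal is a bound on the smallest singular value. Separating a Gaussian matrix into its action on a vector and an independent compression underlies the tridiagonalization of the antisymmetric Gaussian ensemble (Dumitriu & Forrester, 2010) and the conditioning technique of Bolthausen (2014). We claim only their application to Theorem 2.2, and we prove the forms we need.

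## 3 SUPPORT PRESERVATION VIA GAUSSIAN CONDITIONING

We use two textbook facts about Gaussian variables. Uncorrelated jointly Gaussian vectors are independent. A centered Gaussian variable $Z$ of variance at most $\epsilon$ satisfies $\Pr\{|Z|>t\}\le2e^{-t^2/(2\epsilon)}$ for $t>0$.

### 3.1 Elimination Along the Signal

A real skew-symmetric matrix $K$ satisfies $u^TKu=0$, and so $\|(I+K)u\|_2^2=\|u\|_2^2+\|Ku\|_2^2$. Hence $I+K$ is invertible and $\|(I+K)^{-1}\|_2\le1$. This applies to $S$ and to the skew-symmetric matrix $T$ in the following definitions:

$$v=\frac{x}{\|x\|_2},\qquad P=I-vv^T,\qquad g=Sv,\qquad T=PSP,\qquad w=(I+T)^{-1}g.$$

**Lemma 3.1 (Conditionally Gaussian leakage).** *Identity (2) holds for every realization of $S$. For each fixed $u\in\mathbb R^n$, the conditional law of $u^Tw$ given $T$ is centered Gaussian with variance at most $\epsilon\|u\|_2^2$.*

*Proof.* Both $g$ and the range of $T$ are orthogonal to $v$, hence so is $w=g-Tw$. Therefore $Sw=PSw+vv^TSw=Tw-(g^Tw)v$, and

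$$Q(v-w)=v+g-(I+T)w+(g^Tw)v=(1+g^Tw)\,v.$$

Since $g^Tw=w^T(I+T)w=\|w\|_2^2$, this is (2).

For fixed $c,d\in\mathbb R^n$, Definition 2.1 gives $\mathbb E[(c^TSd)S_{ij}]=\epsilon(c_id_j-c_jd_i)$. Multiplying by $v_j$ and summing over $j$ yields

$$\mathbb E[(c^TSd)\,g]=\epsilon\big[(d^Tv)\,c-(c^Tv)\,d\big]. \tag{3}$$

Taking $d=v$ shows that $g\sim\mathcal N(0,\epsilon P)$. Taking $c$ and $d$ to be columns of $P$ shows that $g$ is uncorrelated with every entry of $T$. Both are linear in $S$, so they are jointly Gaussian and thus independent. Finally, $u^Tw=b^Tg$, where $b=(I-T)^{-1}u$ depends only on $T$. Given $T$, this is a centered Gaussian of variance $\epsilon\|Pb\|_2^2\le\epsilon\|u\|_2^2$. □

### 3.2 Preserving the Dominant Support

*Proof of Theorem 2.2.* Put $\tau_\delta=\sqrt{2\epsilon\log(4n/\delta)}$. Apply the Gaussian tail bound to each coordinate of $w$ given $T$, sum over the coordinates, and average over $T$:

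$$\Pr\{\|w\|_\infty>\tau_\delta\}\le2n\,e^{-\tau_\delta^2/(2\epsilon)}=\delta/2. \tag{4}$$

Since $\Gamma_\delta\ge\epsilon(n-2)$, we have $\tau_\delta\le\sqrt{\Gamma_\delta}\,r_\delta$, so the hypothesis gives $\|x\|_2\tau_\delta<x_{\min}/2$. Outside the event in (4), the entries of $x-\|x\|_2w$ therefore have magnitude greater than $x_{\min}/2$ on $\mathcal S$ and less than $x_{\min}/2$ elsewhere. By (2), $Q^{-1}x$ is a positive multiple of this vector. □

### 3.3 Sharper Separation and Inexact Screening

Lemma 3.1 covers every linear functional of $w$. We can therefore compare an active coordinate with an inactive one directly, which doubles the exponent in the tail bound.

**Corollary 3.2 (Sharper failure bound).** *For all $n\ge2$ and $\epsilon>0$,*

$$\Pr\{\mathrm{Top}_s(|Q^{-1}x|)\ne\mathcal S\}\le s(n-s)\exp\Big(-\frac{x_{\min}^2}{4\epsilon\|x\|_2^2}\Big). \tag{5}$$

*Under the hypotheses of Theorem 2.2, the right side is at most $\delta^2/64$.*

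The proof is in Appendix A. In particular, confidence $1-\delta$ needs only $x_{\min}\ge2\|x\|_2\sqrt{\epsilon\log(s(n-s)/\delta)}$.

In practice a solver returns an approximation of $Q^{-1}x$. Its error is measured on an absolute scale, so the denominator in (2) now matters. This is the only place where we need a chi-square bound.

**Corollary 3.3 (Screening an approximate solution).** *Let $n\ge2$ and $0<\delta<1$. With probability at least $1-\delta$, the following holds simultaneously for all $\eta\ge0$ and all $\hat z$ with $\|\hat z-Q^{-1}x\|_\infty\le\eta$:*

$$x_{\min}>2\|x\|_2\tau_\delta+2(1+\Gamma_\delta)\eta\quad\Longrightarrow\quad\mathrm{Top}_s(|\hat z|)=\mathcal S. \tag{6}$$

The proof is in Appendix B. Because $\tau_\delta\le\sqrt{\Gamma_\delta}\,r_\delta$ for $n\ge3$, this contains Corollary 3.8 of Anonymous (2026).

## 4 COMPARISON WITH THE ORIGINAL ANALYSIS

Table 1 lists the steps of the two proofs of Theorem 2.2. Both end with a union bound over coordinates and the same comparison of magnitudes.

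Table 1: Ingredients of the two proofs.

| Step | Anonymous (2026), Appendix C | Sections 3.1–3.2 |
|---|---|---|
| Form of $Q^{-1}x$ | Resolvent identity | One elimination step |
| Law of the leakage | Invariance of the matrix density, then conditional uniformity on a sphere | Covariance formula (3) |
| Lower bound on the scale $a$ | Inverse quadratic-form inequality | Not needed |
| Control of $\Vert Sv\Vert_2$ | Chi-square law and tail bound | Not needed |
| Coordinate tails | Concentration on the sphere | Scalar Gaussian tail |

The refinement also matters at practical sizes. Anonymous (2026) illustrates the theorem with $n=6552$, $\epsilon=0.000625$, and $\delta=0.05$, where the required ratio $x_{\min}/\|x\|_2$ is about $0.263$. For signals with equal nonzero magnitudes, this allows $s\le14$. Bound (5) gives the same confidence for $s\le26$. At $s=10$, it bounds the failure probability by $3\times10^{-13}$.

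## 5 CONCLUSION

Up to a positive scalar, the inverse of DogRot adds conditionally Gaussian noise to the signal, with variance at most $\epsilon\|x\|_2^2$ in every direction. Support preservation then follows from a scalar tail bound, and the same fact gives a smaller failure probability and the guarantee for inexact screening. Like the original theorem, these results concern a signal chosen independently of the mixer. They do not bound the error $\eta$ of any particular solver.

## A PAIRWISE SEPARATION: PROOF OF COROLLARY 3.2

By (2), failure means that $|v_i-w_i|\le|w_j|$ for some $i\in\mathcal S$ and $j\notin\mathcal S$. Let $\sigma_i=\operatorname{sign}(v_i)$. Since $|v_i|-\sigma_iw_i\le|v_i-w_i|$, at least one choice of sign satisfies

$$(\sigma_ie_i\pm e_j)^Tw\ge|v_i|\ge\frac{x_{\min}}{\|x\|_2}.$$

There are $2s(n-s)$ such linear functionals. By Lemma 3.1, each is conditionally a centered Gaussian of variance at most $2\epsilon$. The one-sided bound $\Pr\{\mathcal N(0,1)\ge t\}\le\frac12e^{-t^2/2}$ for $t\ge0$ and a union bound give (5).

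Under the hypotheses of Theorem 2.2,

$$\frac{x_{\min}^2}{\|x\|_2^2}>4\tau_\delta^2=8\epsilon\log(4n/\delta).$$

As $s(n-s)\le n^2/4$, the right side of (5) is at most $(n^2/4)\,(\delta/(4n))^2=\delta^2/64$. □

## B INEXACT SCREENING: PROOF OF COROLLARY 3.3

For $X\sim\chi^2_m$ and $t>0$, Laurent & Massart (2000, Lemma 1) show that

$$\Pr\{X\ge m+2\sqrt{mt}+2t\}\le e^{-t}.$$

Since $g\sim\mathcal N(0,\epsilon P)$, we have $\|g\|_2^2/\epsilon\sim\chi^2_{n-1}$. Taking $t=\log(2/\delta)$ gives $\|w\|_2^2\le\|g\|_2^2\le\Gamma_\delta$ with probability at least $1-\delta/2$. By (4), this bound and $\|w\|_\infty\le\tau_\delta$ hold together with probability at least $1-\delta$.

This event does not depend on $\hat z$ or $\eta$. On it, (2) and the condition in (6) yield

$$\big\|(1+\|w\|_2^2)\,\hat z-x\big\|_\infty\le\|x\|_2\tau_\delta+(1+\Gamma_\delta)\eta<\frac{x_{\min}}2.$$

A positive multiple of $\hat z$ thus has entries of magnitude greater than $x_{\min}/2$ on $\mathcal S$ and less than $x_{\min}/2$ elsewhere. □
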